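# An Approximability Dichotomy for Net-Gain Network Attack Problems

Claude

*Autonomous unpublished manuscript*

An attacker damages a network and collects the utility lost by its users, less the cost of the damage. For undirected networks with a fixed number $k\ge2$ of servers, Hong and Choi showed that this net gain is NP-hard to maximize but approximable within a factor $1/2$. We prove a dichotomy for all objectives assembled from finitely many local cost functions. Fix a finite set $\Gamma$ of rational functions, of either sign, of $r\geq 2$ labels from a finite set. An instance is a nonnegative combination of these functions applied to tuples of $n$ nodes, with repeated nodes allowed. Then one of two cases holds. Either it is NP-hard to decide whether a positive gain exists, so that no approximation is possible unless P = NP; or level $(r+1)(2r+5)$ of the Sherali–Adams relaxation decides this question, and an $\Omega(n^{-(2r+1)})$-approximation can be computed in polynomial time. Suppose, in addition, that $\Gamma$ contains the undirected edge-destruction cost and vanishes on constant tuples. Then the factor in the second case is a constant, and a finite linear program tells the cases apart. We also show that the directed disconnection problem has no approximation, unless P = NP, even with two servers.

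**Keywords:** network attack; net gain; inapproximability; valued constraint satisfaction; Sherali–Adams relaxation

## 1. INTRODUCTION

Suppose that an attacker may destroy parts of a network at a price, and is rewarded with the utility that the users lose. The attacker wants a large net gain, that is, reward minus price. The owner of the network wants to know whether the net gain can be positive at all. The two concerns are linked, because an approximation algorithm with any factor must find a profitable attack whenever one exists.

Cunningham [4] studied the ratio of damage to cost in a network with a single source. Hong and Choi [10] introduced the net-gain objective for undirected networks with $k$ servers. For fixed $k\ge2$ their problem is NP-hard, and yet the best partition into two sets, found with $O(2^k)$ minimum cuts, earns more than half of the optimum. When $k$ is unbounded, it is NP-hard even to detect a profitable attack. They asked what happens in directed networks. Behind this lies a broader question: which attack models admit an approximation, and is there a common reason why they do?

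The known classification theorems do not answer it. Khanna et al. [14] classified the approximability of Boolean constraint problems with nonnegative objectives. Jonsson [11] and Jonsson and Krokhin [12] allowed weights of both signs and classified exact solvability. Thapper and Živný [17], building on [15], classified exact minimization for every set of rational functions on a finite domain. Barto et al. [2] developed an algebraic theory of reductions among approximation problems, without a classification. The obstacle is that an attack model compares each attack with doing nothing, and may offer no way to compare it with any other threshold. Thus the two-server problem lies on the hard side of [17], although profitable attacks on it are easy to find.

In this paper, we fix an arbitrary finite set $\Gamma$ of rational cost functions of arity $r$ on a finite label set, and allow a node to occur more than once in a term. We show that detecting a positive gain is either NP-hard or is accomplished by a Sherali–Adams relaxation whose level depends only on $r$. In the latter case the gain is approximable within a polynomial factor (Theorem 3.1). For some such $\Gamma$, a polynomial loss is unavoidable unless P = NP. We obtain more for models that contain the undirected edge-destruction cost and vanish on constant tuples. There, optimizing over a few tractable classes of solutions, in the manner of Hong and Choi, gives a constant factor unless every approximation is NP-hard (Theorem 2.8). The directed two-server problem is NP-hard to approximate by a short separate argument (Proposition 2.2).

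The proof of the dichotomy has two parts. Call an instance secure if it has no profitable attack. First, we use [17] to show that, unless detection is NP-hard, every secure instance is convex, in a discrete sense, on certain subsets of the labels. This convexity belongs to the instance as a whole and may fail for its individual terms, so it does not apply directly to fractional solutions. The second part overcomes this. We join two labelings by a convex path of distributions and give each node its own time shift, so that only boundedly many nodes are responsible for the curvature at any moment. Conditioning on these nodes allows an induction whose depth depends only on $r$.

The remainder of this section defines the problem and its relaxation. Section 2 contains the reductions and their structural consequences. Section 3 proves the dichotomy and presents the approximation algorithm, and Section 4 lists open questions. Throughout, NP-hardness refers to polynomial-time Turing reductions.

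### 1.1. Problem Formulation

A *model* is a finite set $\Gamma$ of functions $f:D^r\to\mathbb Q$, where $D$ is a finite set of *labels* and $r\ge2$. Functions of fewer labels are padded with dummy arguments. Positive values are costs and negative values are rewards. After scaling, we assume that all values are integers.

A *term* on a finite node set $V$ is a pair $\tau=(f,(v_1,\dots,v_r))$ with $f\in\Gamma$ and $v_j\in V$, the $v_j$ not necessarily distinct. Its value at a labeling $x\in D^V$ is $\tau(x)=f(x_{v_1},\dots,x_{v_r})$. A *form* $F$ assigns a real weight $F_\tau$ to each term, and has value $F(x)=\sum_\tau F_\tau\tau(x)$. An *instance* is a form with nonnegative weights. An instance is *secure* if $F(x)\ge0$ for all $x$.

**Problem 1.1 (The net-gain problem for $\Gamma$).** *Given a rational instance $F$ on $n$ nodes, find a labeling $x$ of maximum gain $-F(x)$, or abstain and gain $0$.*

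We denote the optimum by $z^*$. The problem of deciding whether $z^*>0$ is denoted by $\mathrm{PROFIT}(\Gamma)$. The model is fixed, and implied constants may depend on it.

A map $\pi:V\to V'$ renames the nodes in each term and turns $F$ into a form $\pi F$ on $V'$. Since $(\pi F)(x)=F(x\circ\pi)$, renaming preserves security.

Put $q=r+1$. The secure instances on $\{1,\dots,q\}$ form a rational polyhedral cone, for which we fix a finite set of integral generators. A *test* on $V$ is a renaming of one of these generators by a map $\{1,\dots,q\}\to V$. The image of the map is the *scope* of the test. Every secure instance on at most $q$ nodes is a nonnegative combination of tests.

**Lemma 1.2.** *Fix $v_0\in V$. For $R\subseteq V\setminus\{v_0\}$, let $\pi_R$ fix the nodes of $R$ and send all other nodes to $v_0$. There are integers $c_R$ with $\sum|c_R|=O(n^r)$ such that every form satisfies*

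$$F=\sum_{|R|\le r}c_R\,\pi_RF. \tag{1}$$

*In particular, every secure instance is a linear combination of tests.*

**Proof.** Let $\tau$ be a term, and let $S$ be the set of its nodes other than $v_0$. Since $\pi_R\tau$ depends only on $R\cap S$, the sum $\sum_{R\subseteq T}(-1)^{|T\setminus R|}\pi_R\tau$ vanishes unless $T\subseteq S$. By Möbius inversion, the total of these sums over $|T|\le r$ is $\pi_S\tau=\tau$. This gives (1). If $F$ is secure, each $\pi_RF$ is a secure instance on at most $q$ nodes. ∎

### 1.2. The k-Server Case

In the problem of [10], destroying the edge $ij$ costs $c_{ij}$, and separating user $i$ from server $s_l$ earns $d_i^l$. Write $[\,\cdot\,]$ for the indicator of a condition. Take $D=\{0,1\}^k$ and

$$F(x)=\sum_{ij}c_{ij}[x_i\ne x_j]+\sum_{i,l}d_i^l\,(x_{s_l,l}-x_{i,l}). \tag{2}$$

Given an attack, let $x_{i,l}=1$ exactly when $i$ is separated from $s_l$. This labeling gains at least as much as the attack. Conversely, given a labeling, destroy the edges whose ends have different labels. If $x_{i,l}>x_{s_l,l}$, then $i$ is separated from $s_l$, so this attack gains at least as much as the labeling.

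Hence the $k$-server disconnection problem is a special case of Problem 1.1 for the model consisting of $[a\ne b]$ and $a_l-b_l$, $l=1,\dots,k$. Directed arcs are obtained by replacing $[x_i\ne x_j]$ with $[x_j\not\le x_i]$.

### 1.3. A Linear Programming Relaxation

A *pseudodistribution of level $\ell$* is a family $y$ of probability distributions $y_S$ on $D^S$, for $S\subseteq V$ and $|S|\le\ell$, such that $y_R$ is the marginal of $y_S$ whenever $R\subseteq S$. For a function $\varphi$ of at most $\ell$ nodes, $y(\varphi)$ denotes its expectation, and we extend this notation linearly. The Sherali–Adams relaxation [16] of level $\ell\geq r$ is

$$\min\ \Big\{\,y(F)=\sum_\tau F_\tau\,y(\tau)\ :\ y\text{ is a pseudodistribution of level }\ell\,\Big\}. \tag{3}$$

For fixed $\ell$, this is a linear program of polynomial size, and its optimum is at most $\min_xF(x)$.

We say that $y$ *fixes* $v$ if $y_{\{v\}}$ is a point mass. Three operations preserve the level: taking mixtures, forming the independent product $y\otimes y$, and applying to each node its own map of labels.

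We also use conditioning. If $|T|\le q$, then $y$, viewed at level $\ell-q$, is a mixture of pseudodistributions that fix $T$. They are obtained by conditioning $y_{S\cup T}$ on the labels of $T$. Under conditioning, fixed nodes stay fixed and tests of value zero keep the value zero.

## 2. RELATED PROBLEMS AND INAPPROXIMABILITY

**Problem 2.1 (Directed $k$-server disconnection problem).** *Given a digraph with arc costs, servers $s_1,\dots,s_k$, and utilities $d_i^l$, all costs and utilities being nonnegative integers, destroy a set of arcs so as to maximize the net gain. The utility $d_i^l$ is earned if no directed path from $s_l$ to $i$ remains.*

**Proposition 2.2.** *For every fixed $k\ge2$, it is NP-hard to decide whether Problem 2.1 has a positive optimum.*

**Proof.** It suffices to treat $k=2$. Let $\beta$ be the least cost of destroying all paths from $s_1$ to $s_2$ and all paths from $s_2$ to $s_1$. It is NP-hard to decide whether $\beta<b$ for a given positive integer $b$ [7]. Let $\beta_1,\beta_2$ be the minimum cut values for the two directions separately. Since $\beta\le\beta_1+\beta_2$, we may assume that $b=b_1+b_2$ with integers $0\le b_l\le\beta_l$.

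Put $d^1_{s_2}=b_1$ and $d^2_{s_1}=b_2$, and let all other utilities be zero. An attack that cuts at most one direction is not profitable. Hence a profitable attack exists exactly when $\beta<b$. ∎

For general models, the source of hardness is the following problem.

**Problem 2.3 (Valued constraint satisfaction problem, $\mathrm{VCSP}(\Lambda)$).** *Let $\Lambda$ be a finite set of rational functions with arguments in a finite set $B$. Given a nonnegative rational combination of members of $\Lambda$ applied to tuples of variables, find its minimum.*

Let $\omega$ be a probability distribution on commutative binary operations on $B$, which act on tuples coordinatewise. We call $\varphi:B^X\to\mathbb R$ *convex* for $\omega$ if

$$\mathbb E_{o\sim\omega}\,\varphi(o(a,b))\le\tfrac12\big(\varphi(a)+\varphi(b)\big)\qquad\text{for all }a,b\in B^X.$$

In the usual terminology, $\omega$ is a binary symmetric fractional polymorphism of $\varphi$. See Hirai [8] for the connection with discrete convexity.

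Convexity is preserved by nonnegative combinations, by renaming arguments, and by minimizing over some arguments. If the operations are idempotent, that is, $o(a,a)=a$, it is also preserved by substituting labels for some arguments.

**Theorem 2.4 (Thapper and Živný [17]; see also [15]).** *If all members of $\Lambda$ are convex for a common $\omega$, then optimal solutions of $\mathrm{VCSP}(\Lambda)$ can be found in polynomial time. Otherwise, $\mathrm{VCSP}(\Lambda)$ is NP-hard. In the first case the operations can be chosen idempotent, provided that for each $a\in B$ some instance uses $a$ in all of its optimal solutions.*

We will embed such problems in $\mathrm{PROFIT}(\Gamma)$ by rewarding a fixed node set $W$ for taking a prescribed labeling. We first identify the labelings for which this can be done.

A labeling $g\in D^W$ is *null* if $G(g)=0$ for every secure $G$ on $W$. Two labelings $p,g$ are *equivalent* if, for some $\lambda>0$, we have $G(p)=\lambda G(g)$ for every secure $G$ on $W$. A non-null labeling $g$ is *critical* if there is a rational secure instance $J$ on $W$ with the following two properties.

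- **(C1)** $J(g)=0$, and every zero of $J$ is null or equivalent to $g$.
- **(C2)** Every term that has positive weight in some secure instance on $W$ has positive weight in $J$.

Let $\Phi(g)=(\tau(g))_\tau$ be the vector of term values. Let $\mathcal K_W$ be the cone generated by all the $\Phi(g)$ and all the unit vectors. Its dual cone is the set of secure instances on $W$. By Farkas' lemma,

$$u\in\mathcal K_W\iff\langle G,u\rangle\ge0\ \text{ for every secure }G\text{ on }W. \tag{4}$$

**Lemma 2.5.** *For every $e\in D^W$, there are numbers $\lambda_i>0$ and labelings $g_i$, each null or critical, such that $\Phi(e)\ge\sum_i\lambda_i\Phi(g_i)$ coordinatewise.*

**Proof.** By (4), the space $\mathcal L=\mathcal K_W\cap(-\mathcal K_W)$ consists of the vectors orthogonal to all secure instances. The cone $\mathcal K_W/\mathcal L$ is pointed. For each of its extreme rays, choose a generator of $\mathcal K_W$ that represents the ray, taking a unit vector whenever possible.

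Then $\Phi(e)$ is a nonnegative combination of the chosen generators plus an element of $\mathcal L$. Since $\mathcal L$ is a face of $\mathcal K_W$, that element is a nonnegative combination of generators in $\mathcal L$. These are unit vectors or come from null labelings. Discarding all unit vectors gives the inequality.

It remains to check that $g$ is critical when $\Phi(g)$ was chosen. Take a rational $J$ in the dual cone whose zero set in $\mathcal K_W$ is the face $\mathcal L+\mathbb R_+\Phi(g)$. This gives (C1). If $J_\tau=0$, then the unit vector of $\tau$ lies in this face. Because unit vectors were preferred, it lies in $\mathcal L$. This gives (C2). ∎

The next proof starts with a binary search for a ratio, as in the proof of Theorem 2.2 of [10].

**Lemma 2.6.** *Fix $W$, a critical $g\in D^W$, and $J$ as above. There is a non-null zero $p$ of $J$ with the following property. Given a node set $X$ disjoint from $W$ and a rational secure instance $G$ on $W\cup X$, one can compute $\min_{x\in D^X}G(p,x)$ in polynomial time with an oracle for $\mathrm{PROFIT}(\Gamma)$.*

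**Proof.** Let $P$ be the set of non-null zeros of $J$. By Lemma 1.2, some test $U$ is positive at $g$, and hence on all of $P$. Define

$$m_p(G)=\frac{\min_xG(p,x)}{U(p)},\qquad m(G)=\min_{p\in P}m_p(G).$$

For a large constant $M$, the form $MJ-U$ has nonnegative weights, by (C2), and is nonnegative wherever $J$ is positive. It vanishes on null labelings and equals $-U$ on $P$. For $t\ge0$, therefore, $G+t(MJ-U)$ is an instance, and it is insecure exactly when $m(G)<t$. Since $m(G)$ is a rational number of polynomial encoding length, binary search computes it.

We now isolate one element of $P$. Choose a rational secure $G_0$, on some set $W\cup X_0$, for which

$$P_0=\{p\in P:m_p(G_0)=m(G_0)\}$$

is minimal under inclusion. Given $G$, make $X$ disjoint from $X_0$, so that

$$m_p(G+M'G_0)=m_p(G)+M'm_p(G_0).$$

For a sufficiently large $M'$ of polynomial encoding length, the minimizers of this expression are the minimizers of $m_p(G)$ within $P_0$. By the minimality of $P_0$, the value $m_p(G)$ is constant on $P_0$. Thus any fixed $p\in P_0$ satisfies $m_p(G)=m(G+M'G_0)-M'm(G_0)$ for every $G$. ∎

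A *midpoint rule* on $B$ is a distribution $\omega$ on commutative idempotent operations such that, for each $a\in B$, there is a convex function $u_a:B\to\mathbb R$ with $u_a(a)=0$ and $u_a(b)\ge1$ for $b\ne a$.

**Proposition 2.7.** *Suppose that $\mathrm{PROFIT}(\Gamma)$ is not NP-hard, and let $g\in D^W$ be critical. There are sets $B\subseteq A\subseteq D$, a midpoint rule on $B$, and a labeling $g'\in A^W$ equivalent to $g$, such that:*

*(a) at most $q$ nodes have a $g'$-label outside $B$;*

*(b) every secure instance, on any node set, becomes a convex function when some nodes are assigned labels from $A$ and the others range over $B$.*

**Proof.** Take $p$ from Lemma 2.6. Let $\Lambda$ consist of all functions $G(p,\cdot)$, where $G$ is a rational secure instance on some $W\cup X$. This class is closed under nonnegative rational combinations and renaming of arguments.

Choose a minimal $B\subseteq D$ such that every member of $\Lambda$ attains its minimum using labels from $B$ only. By minimality, for each $a\in B$ there is $I_a\in\Lambda$ all of whose minimizers over $B$ use $a$.

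Take a finite subset of $\Lambda$ containing all the $I_a$, and restrict it to $B$. By Lemma 2.6, its VCSP reduces to $\mathrm{PROFIT}(\Gamma)$ and so is not NP-hard. By Theorem 2.4, its members are convex for a distribution on commutative idempotent operations. Such distributions form a compact set, and convexity is a closed condition. Hence a single $\omega$ works for all of $\Lambda$.

Take a minimizer of $I_a$ over $B$, and replace every occurrence of $a$ in it by one common variable. The resulting unary function is convex and has $a$ as its only minimizer. After shifting and scaling, it serves as $u_a$. Thus $\omega$ is a midpoint rule.

Let $U$ be a test with $U(p)>0$, let $T$ be its scope, and put $A=B\cup p(T)$. In (b), nodes with labels from $p(T)$ can be renamed to nodes of $T$, which gives a member of $\Lambda$. Labels from $B$ can then be substituted, by idempotence. This proves (b) for rational instances, and every secure instance is a nonnegative combination of rational secure instances.

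Finally, rename the nodes of $W\setminus T$ in $J$ to fresh nodes. This defines a member of $\Lambda$ with minimum zero. Hence $J$ has a zero $g'$ that agrees with $p$ on $T$ and has labels in $B$ elsewhere. Since $U(g')=U(p)>0$, property (C1) shows that $g'$ is equivalent to $g$. ∎

Lemmas 2.5 and 2.6 already settle the models closest to (2). Call $\Gamma$ an *edge-destruction model* if it contains $[a\ne b]$ and $f(a,\dots,a)=0$ for all $f\in\Gamma$ and $a\in D$. Call a nonempty $B\subseteq D$ *easy* if the restrictions to $B$ of the members of $\Gamma$ are convex for a common $\omega$.

Let $\alpha(\Gamma)$ be the largest $\alpha\in[0,1]$ for which some random map $h:D\to D$, always with an easy image, satisfies

$$\mathbb E\,f(h(a_1),\dots,h(a_r))\le\alpha f(a_1,\dots,a_r)\qquad\text{for all }f\in\Gamma,\ a\in D^r. \tag{5}$$

A constant map shows that $\alpha=0$ is feasible. Both the easy sets and $\alpha(\Gamma)$ are computable by finite linear programs.

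**Theorem 2.8.** *Let $\Gamma$ be an edge-destruction model. If $\alpha(\Gamma)>0$, the net-gain problem has a polynomial-time $\alpha(\Gamma)$-approximation. If $\alpha(\Gamma)=0$, then $\mathrm{PROFIT}(\Gamma)$ is NP-hard.*

**Proof.** By Theorem 2.4, we can minimize $F$ over $B^V$ for every easy $B$. By (5), $\mathbb E\,F(h\circ x)\le\alpha(\Gamma)F(x)$ for every $x$. Hence the best of these solutions is an $\alpha(\Gamma)$-approximation.

Now suppose that $\mathrm{PROFIT}(\Gamma)$ is not NP-hard. Apply Lemma 2.5 with $W=D$ and $e$ the identity. Since $[x_u\ne x_v]$ is secure, null labelings are constant. They have $\Phi=0$ and can be dropped.

Every term becomes secure when a large multiple of $\sum_{u,v}[x_u\ne x_v]$ is added, so every term is a difference of secure instances. Equivalent labelings therefore have proportional vectors $\Phi$. We may thus replace each critical $g_i$ by the labeling $p_i$ of Lemma 2.6 and obtain $\Phi(e)\ge\sum_i\lambda_i\Phi(p_i)$, with new $\lambda_i>0$.

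We claim that $B=p_i(W)$ is easy. For each $b\in B$, choose $w_b\in W$ with $p_i(w_b)=b$. Given an instance $I$ on a nonempty set $X$, compute from its weights a number $M>2\max|I|$, and put

$$G=I+M\sum_{v\in X}\sum_{b\in B}[x_v\ne x_{w_b}].$$

(For $|B|=2$, a similar gadget appears in the reduction of [3] from maximum cut to sparsest cut.) If all the brackets vanish, then $X$ has a constant label and $G=0$. Otherwise $G>0$. So $G$ is secure.

When $W$ is labeled by $p_i$, the inner sum is $|B|-1$ for $x_v\in B$ and $|B|$ otherwise. Hence

$$\min_xG(p_i,x)=M|X|(|B|-1)+\min_{x\in B^X}I(x).$$

Lemma 2.6 and Theorem 2.4 now prove the claim.

Put $\alpha=1/(1+\sum_i\lambda_i)$. Let $h$ equal $p_i$ with probability $\alpha\lambda_i$, and let it be constant otherwise. Then (5) holds, so $\alpha(\Gamma)>0$. ∎

## 3. APPROXIMATION OF THE NET-GAIN PROBLEM FOR A FIXED MODEL

In this section, we treat arbitrary models.

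**Theorem 3.1.** *For every model $\Gamma$ of arity $r$, at least one of the following holds, and exactly one holds if* P ≠ NP.

*(a) $\mathrm{PROFIT}(\Gamma)$ is NP-hard, and hence so is approximation of the net gain within any positive factor.*

*(b) An instance is secure if and only if the relaxation (3) of level $(r+1)(2r+5)$ has a nonnegative optimum. Moreover, the net-gain problem has a polynomial-time $\Omega(n^{-(2r+1)})$-approximation.*

By linear programming duality, in case (b) every secure instance is a sum of nonnegative functions of at most $(r+1)(2r+5)$ nodes each.

The theorem also covers fixed thresholds in constraint satisfaction. Given finitely many predicates $P$ on a finite domain and a rational $\theta$, take the model formed by the functions $\theta-P$. It follows that deciding whether more than a $\theta$ fraction of the constraint weight can be satisfied, with repeated variables allowed, is either polynomial or NP-hard.

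Section 3.1 proves two facts about midpoint rules. Section 3.2 derives the statement about (3) from them, and Section 3.3 gives the algorithm.

### 3.1. Convex Paths with Localized Curvature

Fix a midpoint rule $\omega$ on $B$. For distributions $\mu,\nu$ on $B^X$, write $\mu\preceq\nu$ if $\mu(\varphi)\le\nu(\varphi)$ for all convex $\varphi$. Write $\mu\approx\nu$ if equality holds for all convex $\varphi$. Both relations pass to marginals.

Call a convex function $\theta$ *strict* if, for every convex $\varphi$, the function $\theta-\epsilon\varphi$ is convex for some $\epsilon>0$. The convex functions on $B^X$ form a polyhedral cone, and the sum of a finite generating set is strict. Writing $\theta=(\theta-\epsilon\varphi)+\epsilon\varphi$, we see that

$$\mu\preceq\nu\ \text{ and }\ \mu(\theta)=\nu(\theta)\text{ for a strict }\theta\quad\Longrightarrow\quad\mu\approx\nu. \tag{6}$$

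A distribution is *flat* if it is supported on the minimizers of a strict function. We need three properties of flatness.

- If $\mu\preceq\nu$ and $\nu$ is flat, then $\mu\approx\nu$, by (6).
- A limit of flat distributions is flat, since there are only finitely many sets of minimizers.
- A marginal of a flat distribution is flat. Indeed, let $\theta'$ be obtained by minimizing a strict $\theta$ over the discarded coordinates. If $\varphi$ is a convex function of the remaining coordinates, the same minimization turns $\theta-\epsilon\varphi$ into $\theta'-\epsilon\varphi$. Hence $\theta'$ is strict.

Let $\mu$ be a distribution on maps $h:V\times B^2\to B$. For $S\subseteq V$ and $a,b\in B^S$, we write $\mu^{ab}$ for the law of $(h(v,a_v,b_v))_{v\in S}$. It is a marginal of $\mu$.

**Proposition 3.2.** *For every finite $V$ and $\epsilon>0$, there are $M\geq1$ and flat distributions $\mu_{-M},\dots,\mu_M$ on maps $h:V\times B^2\to B$ with the following properties.*

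*(a) $\mu_i\preceq\frac12(\mu_{i-1}+\mu_{i+1})$ for $|i|<M$.*

*(b) For each $(v,a,b)$, we have $h(v,a,b)=a$ with probability at least $1-\epsilon$ under $\mu_{-M}$, and $h(v,a,b)=b$ with probability at least $1-\epsilon$ under $\mu_M$.*

*(c) For each $|i|<M$, there is $T_i\subseteq V$ with $|T_i|\le q$ such that $\mu_i^{ab}\approx\frac12(\mu_{i-1}^{ab}+\mu_{i+1}^{ab})$ whenever $S\subseteq V\setminus T_i$, $|S|\le q$, and $a,b\in B^S$.*

**Proof.** We construct one path for all pairs of labels, bound the number of its bends, and then shift it differently at each node.

*The path.* Let $N$ be large, and put $X=B^2\times\{-N+1,\dots,N-1\}$. Extend each $w\in B^X$ by $w(a,b,-N)=a$ and $w(a,b,N)=b$. Define $w^\pm\in B^X$ by $w^\pm(a,b,t)=w(a,b,t\pm1)$. For a distribution $\nu$ on $B^X$, let $\tilde\nu$ be the law of $w^\pm$, where $w\sim\nu$ and the sign is uniformly random.

Fix a strict $\theta$ on $B^X$. Let $\mathcal R(\nu)$ be the set of distributions $\nu'$ that minimize $\nu'(\theta)$ subject to $\nu'\preceq\tilde\nu$. This is a feasible linear program, with one inequality for each generator of the cone of convex functions. Its right-hand side is linear in $\nu$, so its optimal value is continuous in $\nu$. Thus $\mathcal R$ has nonempty convex values and a closed graph. By Kakutani's theorem [13], there is $\nu\in\mathcal R(\nu)$.

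We have $\nu\preceq\tilde\nu$. By duality, $\nu$ minimizes the expectation of $\theta+\psi$ over all distributions, for some convex $\psi$. Since $\theta+\psi$ is strict, $\nu$ is flat. From now on, $w\sim\nu$.

The sequence $t\mapsto\mathbb E\,u_a(w(a,b,t))$ is convex on $[-N,N]$, with end values $0$ and $u_a(b)$. This and the analogous fact for $u_b$ give

$$\Pr[w(a,b,t)\ne a]\le u_a(b)\frac{N+t}{2N},\qquad \Pr[w(a,b,t)\ne b]\le u_b(a)\frac{N-t}{2N}. \tag{7}$$

*The bends.* Let $S\subseteq V$ with $1\le|S|\le q$, and let $a,b\in B^S$. For $s\in\mathbb Z^S$ with distinct entries of absolute value less than $N$, let $\rho^{ab}(s)$ be the law of $(w(a_v,b_v,s_v))_{v\in S}$. It is a marginal of $\nu$ and hence flat. If all $|s_v|\le N-2$, then

$$\rho^{ab}(s)\preceq\tfrac12\big(\rho^{ab}(s-\mathbf 1)+\rho^{ab}(s+\mathbf 1)\big). \tag{8}$$

Call such an $s$ a *bend* if, for some $a,b$, the relation $\approx$ fails in (8).

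Fix $a,b$ and a line $s+\mathbb Z\mathbf 1$. Let $Y\subseteq B^S$ be the set of minimizers of a strict function $\chi$. By (8), the expectation of $\chi$ is convex along the line. It equals $\min\chi$ exactly where $\rho^{ab}$ is supported on $Y$, so these points form an interval. At the interior points of this interval, (6) gives $\approx$ in (8).

By flatness, the intervals for the various $Y$ cover all points of the line at which $\rho^{ab}$ is defined. Consequently, each line contains at most

$$\beta=2\,|B|^{2q}\,2^{|B|^q}$$

bends. This bound does not depend on $N$.

*The shifts.* Choose $s_v\in\{0,\dots,L-1\}$ independently and uniformly for $v\in V$. Say that two disjoint nonempty sets $S,S'$, each of size at most $q$, *collide* if $s_S+i\mathbf 1$ and $s_{S'}+i\mathbf 1$ are both bends for some $i$.

Given $s_{S'}$, there are at most $\beta$ candidates for $i$. Hence at most $\beta^2$ values of $s_S$ on each line produce a collision. At most $qL^{|S|-1}$ lines meet $\{0,\dots,L-1\}^S$, so the probability of a collision is at most $q\beta^2/L$. By the union bound, for a sufficiently large $L$ independent of $N$, we can choose distinct $s_v$ for which no two sets collide.

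Put $M=N-L$, and let $\mu_i$ be the law of $h(v,a,b)=w(a,b,s_v+i)$. It is a marginal of $\nu$, so it is flat, and (a) follows from $\nu\preceq\tilde\nu$. Property (b) follows from (7) once $N$ is large compared with $L$. For (c), let $T_i$ be any set $S$ for which $s_S+i\mathbf 1$ is a bend, or the empty set if there is none. ∎

The second fact converts closed supports into a labeling. Near-unanimity operations also arise from approximability in the work of Dalmau et al. [5]; here we construct one directly.

**Lemma 3.3.** *Let $y$ be a pseudodistribution of level at least $3$ with labels in $B$. Suppose that the support of each $y_S$ is closed under every operation in the support of $\omega$. Then some labeling $x$ satisfies $y_S(x_S)>0$ for all $S$.*

**Proof.** Draw $o_1,\dots,o_m$ independently from $\omega$. Compose them along a complete binary tree, with $o_j$ at height $j$, to obtain an operation of arity $2^m$.

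Suppose that one argument is $b$ and all the others are $a$. Wherever $b$ is placed, the output is $b_m$, where $b_0=b$ and $b_j=o_j(b_{j-1},a)$. Convexity gives $\mathbb E\,u_a(b_m)\le2^{-m}u_a(b)$. For large $m$, therefore, some choice of the $o_j$ gives $b_m=a$ for all $a,b$. This is a near-unanimity operation, and it preserves all the supports and all singletons.

Relations preserved by a near-unanimity operation have bounded width [6]. By Barto's theorem [1] (see also [18, Theorem 2.17]), every nonempty $(2,3)$-minimal system of such relations has a solution. Here $(2,3)$-minimal means that every set of at most three variables lies in a constraint, and that any two constraints have the same projection on each common set of at most two variables. The supports of the $y_S$ form such a system. ∎

### 3.2. Exactness of the Security Test

The *order* of a pseudodistribution $y$ is the largest number of nodes not fixed by $y$ in the scope of a test $\sigma$ with $y(\sigma)>0$. It is $-1$ if there is no such test, and it is always at most $q$. Put $\ell_d=q(2d+3)$.

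**Proposition 3.4.** *Suppose that $\mathrm{PROFIT}(\Gamma)$ is not NP-hard, and let $-1\le d\le q$. Then $y(F)\ge0$ for every secure $F$ and every pseudodistribution $y$ of level $\ell_d$ and order at most $d$.*

**Proof.** We use induction on $d$. The case $d=-1$ follows from Lemma 1.2. Let $d\ge0$, and suppose that $F$ and $y$ violate the claim.

*Step 1: Passing to a midpoint rule.* Put $W=V\times D$ and $e(v,a)=a$. For $g\in D^W$, let $g[y]$ be the image of $y$ under the maps $x_v\mapsto g(v,x_v)$. Thus $e[y]=y$.

For a form $G$ on $V$, we have $g[y](G)=\hat G(g)$, where $\hat G$ is obtained by replacing each term with the $y$-average of its renamings $v\mapsto(v,x_v)$. If $G$ is an instance, so is $\hat G$. If $G$ is a test, then $\hat G$ is a nonnegative combination of tests. In particular, $\hat F$ is a linear combination of tests. Lemma 2.5 gives

$$y(G)\ge\sum_i\lambda_i\,g_i[y](G)\qquad\text{for every instance }G. \tag{9}$$

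Hence some $g=g_i$ has $g[y](F)<0$. This $g$ is not null, so it is critical. By (9), $g[y]$ vanishes on every test on which $y$ vanishes. It also fixes every node that $y$ fixes, so its order is at most $d$.

Take $A$, $B$, $\omega$, and $g'$ from Proposition 2.7. Replacing $g$ by $g'$ multiplies the values of $F$ and of all tests by one positive number, and the nodes fixed by $y$ remain fixed. Under $g'[y]$, at most $q$ nodes can take labels outside $B$. Condition on these nodes, keeping an outcome for which the value of $F$ is negative.

We obtain $y^0$ of level $\ell_d-q$ and order at most $d$, with $y^0(F)<0$. Let $V_0$ be its set of fixed nodes, whose labels lie in $A$. The nodes of $V_1=V\setminus V_0$ take labels in $B$.

Call a test *wide* if its scope contains more than $d$ nodes of $V_1$, and let $H$ be the sum of all wide tests. Let $\mathcal Y$ be the polytope of pseudodistributions of level $\ell_d-q$ that fix $V_0$ as $y^0$ does, use labels from $B$ on $V_1$, and vanish on $H$. It contains $y^0$.

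For each $S\subseteq V_1$ with $|S|\le q$, choose a strict $\theta_S$ on $B^S$, and put $\Theta=\sum_S\theta_S$. Let $\mathcal Y^*$ be the face of $\mathcal Y$ obtained by minimizing first $F$ and then $\Theta$. From now on, $y$ denotes a point in the relative interior of $\mathcal Y^*$. Then $y(F)<0$, and the supports of $y$ contain those of every member of $\mathcal Y^*$.

*Step 2: A penalty from the induction hypothesis.* Take $T\subseteq V_1$ with $|T|\le q$, and any labeling of $V_0\cup T$ by elements of $D$. Consider the polytope of pseudodistributions of level $\ell_{d-1}$ that fix $V_0\cup T$ in this way and vanish on every non-wide test whose scope misses $T$.

If a member of this polytope also vanishes on $H$, then each of its positive tests is non-wide and meets $T$. Its order is then at most $d-1$, and by induction it is nonnegative on $F$. There are finitely many such polytopes, each with finitely many vertices. Hence there is a constant $C\ge0$ such that $F+CH$ is nonnegative on all of them.

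*Step 3: Taking midpoints does not increase $F$.* Put $W'=V_0\cup(V_1\times B^2)$. For $h\in D^{W'}$, let $h\langle y\rangle$ be the image of $y\otimes y$ in which $v\in V_0$ receives $h(v)$ and $v\in V_1$ receives $h(v,x_v,x'_v)$. It has the same level as $y$, and it fixes $V_0$.

Apply Proposition 3.2 to $V_1$. Regard each $\mu_i$ as a distribution on $D^{W'}$ by giving $V_0$ its labels under $y$. Put

$$y_i=\mathbb E_{h\sim\mu_i}\,h\langle y\rangle,\qquad \Delta_i=y_{i-1}+y_{i+1}-2y_i\quad(|i|<M).$$

By Propositions 2.7(b) and 3.2(a), the signed measure $\mu_{i-1}+\mu_{i+1}-2\mu_i$ is nonnegative on every secure instance on $W'$. By (4), its vector of term values is at least $\sum_h\lambda_h\Phi(h)$ for some $\lambda_h\ge0$, $h\in D^{W'}$. Averaging these termwise inequalities over $y\otimes y$, as in Step 1, we get

$$\Delta_i(G)\ge\sum_h\lambda_h\,h\langle y\rangle(G)\qquad\text{for every instance }G\text{ on }V. \tag{10}$$

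Let $\sigma$ be a test whose scope misses $T_i$. With the labels of $V_0$ inserted, $\sigma$ is a convex function of at most $q$ nodes. Hence $\Delta_i(\sigma)=0$ by Proposition 3.2(c). Since tests are nonnegative, (10) shows that $h\langle y\rangle(\sigma)=0$ whenever $\lambda_h>0$.

Condition such an $h\langle y\rangle$ on $T_i$. Every outcome has level $\ell_d-2q=\ell_{d-1}$ and belongs to one of the polytopes of Step 2. Therefore $h\langle y\rangle(F+CH)\ge0$, and (10) yields $\Delta_i(F+CH)\ge0$. It also yields $\Delta_i(H)\ge0$. Thus the sequences $y_i(F+CH)$ and $y_i(H)$ are convex in $i$, and

$$y_0(G)\le\tfrac12\big(y_{-M}(G)+y_M(G)\big)\qquad\text{for }G=F+CH\text{ and }G=H. \tag{11}$$

Now let $\epsilon\to0$ in Proposition 3.2, along a sequence for which $\mu_0$ converges to a flat distribution $\bar\mu$. Let $\bar y$ be the corresponding limit of $y_0$. Both $y_{-M}$ and $y_M$ converge to $y$, and $C$ does not depend on $\epsilon$. By (11), $\bar y(H)=0$ and $\bar y(F)\le y(F)$. So $\bar y$ belongs to $\mathcal Y$ and minimizes $F$ there. It follows that

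$$\bar y(\Theta)\ge y(\Theta). \tag{12}$$

*Step 4: Extracting a labeling.* This step adapts the maximal-support argument of [18]. Let $S\subseteq V_1$ with $|S|\le q$, and write $\delta_a$ for the point mass at $a$. Parts (a) and (b) of Proposition 3.2 give

$$\bar\mu^{ab}\preceq\tfrac12(\delta_a+\delta_b)\qquad\text{for }a,b\in B^S.$$

Since $\bar y_S=\sum_{a,b}y_S(a)y_S(b)\,\bar\mu^{ab}$, inequality (12) forces the two sides to agree on $\theta_S$ for all $a,b$ in the support of $y_S$. By (6), $\bar\mu^{ab}\approx\frac12(\delta_a+\delta_b)$ for these pairs.

Let $\omega^{ab}$ be the law of $o(a,b)$ for $o\sim\omega$. Then $\omega^{ab}\preceq\frac12(\delta_a+\delta_b)\approx\bar\mu^{ab}$. As $\bar\mu^{ab}$ is flat, we conclude that $\omega^{ab}\approx\frac12(\delta_a+\delta_b)$.

Let $y'$ be obtained from $y\otimes y$ by applying a common random $o\sim\omega$ at all nodes of $V_1$ and keeping the labels of $V_0$. We have shown that $y'$ agrees with $y$ on every convex function of at most $q$ nodes of $V_1$. It therefore agrees with $y$ on $\Theta$ and on all tests, and hence on $H$ and $F$. So $y'\in\mathcal Y^*$, and its supports lie in those of $y$. This says that the support of every $y_S$ with $S\subseteq V_1$ is closed under the operations of $\omega$.

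By Lemma 3.3, there is a labeling $x$, extending the labels of $V_0$, that lies in all the supports of $y$. For small $t>0$, the point $(y-t\delta_x)/(1-t)$ belongs to $\mathcal Y$. Since $y$ minimizes $F$ on $\mathcal Y$, we get $F(x)\le y(F)<0$. This contradicts the security of $F$. ∎

Since $\ell_q=(r+1)(2r+5)$, Proposition 3.4 proves the first assertion of Theorem 3.1(b) whenever (a) fails. In particular, $\mathrm{PROFIT}(\Gamma)$ is then solvable in polynomial time.

### 3.3. From Detection to Approximation

Assume that $\mathrm{PROFIT}(\Gamma)$ is solvable in polynomial time. We can then also find a profitable labeling of an insecure instance. If there are more than $|D|$ nodes, some two of them share a label in a profitable labeling, and merging them keeps the instance insecure. We find such a pair by trying all pairs. We repeat until at most $|D|$ nodes remain, and finish by enumeration.

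The gain of this labeling could be exponentially small compared with $z^*$. To prevent this, we add a penalty. Let $Q$ be the sum of all tests on $V$, and let $\gamma\ge1$ bound the absolute values of the members of $\Gamma$. We use the notation of Lemma 1.2, and $\|\cdot\|_1$ denotes the norm of a weight vector.

**Algorithm 3.5. *Approximation Algorithm***

STEP 1. If $F$ is secure, abstain. Otherwise, find a profitable labeling, and compare it with all labelings that are constant outside a set of at most $r$ nodes. Let $x^0$ be the best of these, with gain $z_0>0$.

STEP 2. For each $R$ in (1), compute a secure instance $F_R$ on $R\cup\{v_0\}$ minimizing $\|F_R-\pi_RF\|_1$. Put $\tilde F=\sum_Rc_RF_R$ and $\eta=\max\{z_0,\ \gamma\|F-\tilde F\|_1\}$.

STEP 3. Find the least integer $j\ge1$ for which $\tilde F+2^j\eta Q$ is secure. If $j=1$, return $x^0$. Otherwise, return a profitable labeling of $\tilde F+2^{j-1}\eta Q$.

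**Proposition 3.6.** *If $\mathrm{PROFIT}(\Gamma)$ is solvable in polynomial time, then Algorithm 3.5 runs in polynomial time and gains $\Omega(n^{-(2r+1)})\,z^*$.*

**Proof.** Each $F_R$ is found by a linear program of constant dimension. By Hoffman's bound [9], the distance from a point to a fixed nonempty polyhedron is at most a constant times its largest constraint violation. The instance $\pi_RF$ has nonnegative weights and values at least $-z_0$. Hence $\|F_R-\pi_RF\|_1=O(z_0)$, and (1) gives $\eta=O(n^r)z_0$. Also, $|F(x)-\tilde F(x)|\le\eta$ for all $x$.

The form $\tilde F$ is a linear combination of tests. A term of negative weight in $\tilde F$ thus has weight at least $1$ in $Q$, and its weight in $\tilde F$ is at least $-\eta$. So all the forms in Step 3 are instances.

For each $x$, either $Q(x)\ge1$ or $Q(x)=\tilde F(x)=0$. Security therefore holds once $2^j\eta\ge\max|\tilde F|$, so $j$ is polynomially bounded.

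Since $\max Q=O(n^{r+1})$ and $\tilde F+2^j\eta Q$ is secure,

$$z^*\le\eta+2^j\eta\max Q=O(n^{r+1})\,2^j\eta.$$

If $j=1$, this is $O(n^{2r+1})z_0$. If $j\ge2$, the returned labeling has $Q(x)\ge1$, so its gain in $F$ exceeds $2^{j-1}\eta-\eta\ge2^{j-2}\eta$. ∎

Propositions 3.4 and 3.6 together prove Theorem 3.1.

A polynomial loss cannot be avoided in general. Take $D=\{0,1\}$ and $\Gamma=\{ab,\,-a\}$. Every instance is a multilinear polynomial with zero constant term and nonnegative quadratic coefficients. It is secure exactly when its linear coefficients are nonnegative, so $\mathrm{PROFIT}(\Gamma)$ is polynomial. On a graph, however, maximizing $\sum_vx_v-\sum_{uv\in E}x_ux_v$ is the maximum independent set problem. For every $\epsilon>0$, an $n^{-1+\epsilon}$-approximation of that problem is NP-hard [19].

## 4. FURTHER RESEARCH

We have shown that the net gain in a fixed finite model is either approximable within a polynomial factor or NP-hard to approximate at all. For edge-destruction models, the number $\alpha(\Gamma)$ determines the case. For general models, our criterion is that (3) recognizes all secure instances, and we do not know whether this can be decided from the tables of $\Gamma$. It is also open which general models admit a constant factor.

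We have not tried to optimize the level of the relaxation or the exponent $2r+1$. Finally, our proofs merge nodes freely and so rely on repeated nodes being allowed in a term. A classification in which the nodes of each term must be distinct would need a further idea.
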